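\documentclass{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hspace*{\fill}$\blacksquare$\medskip}
\title{Exact model selection with $L_0$ penalty:\\ a computational threshold at $\log d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask when the global minimizer of an $L_0$ criterion can be computed in a linear model with $d$ regressors. For Gaussian errors the answer changes at the penalty $\log d$, half of the penalty needed for consistent selection. Above this value, stepwise regression with exchanges finds the global minimizer with probability tending to one, for every design with eigenvalues bounded above and below, under a minimal signal condition. For nearly orthogonal designs, optimality can also be certified in polynomial time. Below this value, if learning parity with noise is hard, every exact algorithm needs superpolynomial time on some nearly orthogonal designs, even when the response is pure noise. Thus AIC is on the hard side, whereas the BIC minimizer can be found for $d$ up to $n/(\log n)^{O(1)}$. When $d$ is a small power of $n$, the same search finds the support of the seamless $L_0$ quantile estimator, with no moment condition.
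\end{abstract}
\textit{Keywords:} best subset selection, stepwise regression, BIC, seamless $L_0$ penalty, computational threshold.\\
\textit{MSC}: Primary 62J05; secondary 68Q17, 62F12.

\section{Introduction}
Suppose that we observe
\[
Y=X\beta^0+\varepsilon\in\mathbb R^n,
\]
where $X$ is a deterministic $n\times d$ matrix and $d\le n$ tends to infinity. The columns of $X$ have Euclidean norm one, and $\cA^0$ is the support of $\beta^0$. Let $\RSS(S)$ be the residual sum of squares of the model $S\subseteq[d]=\{1,\dots,d\}$. The $L_0$ estimator selects the minimizer $\widehat S$ of
\[
Q(S)=\RSS(S)+\lambda|S|.
\]
For unit error variance, $\lambda=2$ gives AIC, $\lambda=\log n$ gives BIC, and $\lambda=2\log d$ gives the criterion of \cite{FG}.

The seamless $L_0$ penalty was introduced in \cite{DHL} as a continuous substitute for $|S|$. Ciuperca \cite{Ciu} applied it to quantile regression, with bounded design eigenvalues and $d/n\to0$, and proposed a BIC which itself ranges over subsets. Her estimators are global minimizers, and she leaves their computation open. The underlying question already arises for least squares: under an eigenvalue condition, for which $\lambda$ can the global minimizer be found?

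Minimizing $Q$ is NP-hard in the worst case \cite{Nat,HN}. The lower bounds of \cite{ZWJ,FKT,GVV} concern sparse estimation or prediction, and rely on poorly conditioned or underdetermined designs. In practice, mixed integer programs \cite{BKM} and local search with exchanges \cite{HM} solve large instances, and stepwise regression often performs much like best subset selection \cite{HTT}. Deterministic conditions for a stepwise method to be optimal are given in \cite{HN}. Statistical guarantees, such as those of \cite{ZZ,VB,Zhu,GZF}, compare an algorithm with the \emph{true} model. This can identify $\widehat S$ when $\widehat S=\cA^0$. For $\lambda=c\log d$ with $c<2$, however, even an orthogonal design leaves about $d^{1-c/2}$ false variables in $\widehat S$, many of them nearly tied. Graphlet screening \cite{JZZ} splits a selection problem into small ones, but it needs a sparse Gram matrix and has a different target.

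We show that the threshold is $c=1$. Theorem \ref{t1} finds $\widehat S$ above it, for any bounded condition number. Theorems \ref{t2} and \ref{t3} show that the threshold is sharp for algorithms which never err, on nearly orthogonal designs. The value $c=1$ has a simple explanation. A null variable is near the selection boundary with probability about $e^{-\lambda/2}$, and its absolute correlations with the other variables sum to $O(\sqrt d)$. One change in the model therefore provokes at most about $e^{-\lambda/2}\sqrt d$ further changes. For BIC this number is $\sqrt{d/n}$, the quantity assumed to vanish in \cite{Ciu}.

The proofs adapt Peierls' counting argument, the isolation method of \cite{MVV,BV}, and the leave-one-out method (see \cite{EK}). Deducing hardness of certification from a hidden planted solution is an established idea \cite{Fei,WBP}. The difficulty here is that the noise must be independent of the design.

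We write $\ell=\log d$ and $\Sigma=X^\top X$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and for a matrix $\|\cdot\|_\infty$ is the largest absolute row sum. Constants $c,C>0$ may depend on the fixed constants in the assumptions. The notation $x\lesssim y$ means $x\le C\ell^ky$ for an absolute constant $k$, and ``w.h.p.'' means with probability tending to one. All statements are for large $d$.

Section 2 treats penalties above $\log d$ and Section 3 those below it. Section 4 gives the consequences for BIC and for the seamless $L_0$ quantile estimator. The lemmas are proved in Section 5.

\section{Stepwise $L_0$ estimator}
The \emph{stepwise search} starts from
\[
\cA_0=\{j:\ \RSS([d]\setminus j)-\RSS([d])>3\lambda\}
\]
and keeps these variables in the model. At each move it goes to the best model obtained by adding one variable, deleting one, or exchanging one for another. It stops when no move decreases $Q$. We use the following assumptions.

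\smallskip\noindent
\textit{(A1)} The errors are independent $N(0,1)$ variables.\\
\textit{(A2)} The eigenvalues of $\Sigma$ lie in a fixed interval $[r_0,R_0]\subset(0,\infty)$.\\
\textit{(A3)} $\lambda\ge\ell+K\log\ell$, where $K$ is a large absolute constant.\\
\textit{(A4)} $\min_{j\in\cA^0}(\beta_j^0)^2\ge C_0\lambda^2/(\lambda-\ell)$, where $C_0=C_0(r_0,R_0)$ is large.

\smallskip
The size of $\cA^0$ is unrestricted. If $\lambda=c\log d$ with $c>1$, then (A4) is the usual condition of order $\sqrt{\log d/n}$ for columns of norm $\sqrt n$.

Let $\beta(S)$ be the least squares fit on $S$, and let $P$ project on the orthogonal complement of the true columns. Let $\Gamma$ be the Gram matrix of the vectors $PX_k/\|PX_k\|$, $k\notin\cA^0$, and let $\xi$ collect their inner products with $Y$. Then $\xi\sim N(0,\Gamma)$, and $\Gamma$ has unit diagonal and eigenvalues in $[r_0,R_0/r_0]$. For a set $T$ of null variables put
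\[
\theta(T)=\Gamma_{TT}^{-1}\xi_T,\qquad G(T)=\xi_T^\top\Gamma_{TT}^{-1}\xi_T,\qquad
\Phi(\theta)=\theta^\top\Gamma\theta-2\xi^\top\theta+\lambda\|\theta\|_0,
\]
where $\theta(T)$ is completed by zeros. Thus
\[
Q(\cA^0\cup T)-Q(\cA^0)=\lambda|T|-G(T)=\Phi(\theta(T)).
\]
The minimizer $\widehat\theta$ of $\Phi$ is almost surely unique; call its support $\widehat T$. Set
\[
\mu=\min\{(\lambda+\ell)/2,\,2\ell\},\quad q=e^{-\mu/2},\quad \delta=\ell^{-2},\quad H=\{j:\xi_j^2\ge\mu-1\}.
\]
By (A3), $q\sqrt d\le\ell^{-K/4}$. We call $T$ \emph{good} if $T\subseteq H$ and $\|\Gamma_{TT}-I\|_\infty\le\delta$. Subsets of good sets are good.

\begin{theorem}\label{t1}
Under (A1)--(A4), the following hold w.h.p., uniformly in $(X,\beta^0,\lambda)$.\\
(i) $\widehat S=\cA^0\cup\widehat T$, and $Q(S)\ge Q(\widehat S)+d^{-2}$ for all $S\ne\widehat S$.\\
(ii) The stepwise search stops at $\widehat S$ after at most $\sqrt d$ moves. This remains true if each value of $\RSS$ is perturbed by at most $d^{-5}$.
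\end{theorem}
\pf We work on the events of Lemmas \ref{lgood}, \ref{lsum} and \ref{lmargin}.

\emph{Step 1: the true variables.} The difference defining $\cA_0$ is the square of a normal variable of variance one. Its mean is zero for $j\notin\cA^0$, and at least $\sqrt{r_0}|\beta^0_j|$ in absolute value otherwise. Hence $\cA_0=\cA^0$ w.h.p.

For $j\in\cA^0$ let $g^j_k=(\Sigma_{\cA^0\cA^0}^{-1}\Sigma_{\cA^0k})_j/\|PX_k\|$. Then $\|g^j\|\le C$ and
\[
\beta(\cA^0\cup T)_j=\beta(\cA^0)_j-(g^j)^\top\theta(T).
\]
By Lemmas \ref{lgood} and \ref{lsum}, w.h.p.,
\begin{equation}\label{coef}
|\beta(\cA^0\cup T)_j-\beta^0_j|\le C\sqrt\ell\qquad\text{for all good $T$ and all }j\in\cA^0.
\end{equation}
Let $Q(S)\le\min Q+1$, $A=S\setminus\cA^0$ and $B=\cA^0\setminus S$. Choose $T\subseteq A$ maximizing $G(T)-\mu|T|$. It is good by Lemma \ref{lgood}(a). With $\mu'=(3\lambda+\ell)/4\ge\mu$ we have
\begin{equation}\label{del}
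\Delta:=G(A)-G(T)\le\mu'|A\setminus T|.
\end{equation}
Put $D=\RSS(S)-\RSS(\cA^0\cup A)\ge0$. Then
\[
1\ge Q(S)-Q(\cA^0\cup T)\ge D+(\lambda-\mu')|A\setminus T|-\lambda|B|.
\]
If $B\neq\emptyset$, this gives $D+\Delta\le8\lambda^2|B|/(\lambda-\ell)$. Now $D$ and $\Delta$ are the squared distances from the fitted vector on $\cA^0\cup A$ to those on $S$ and on $\cA^0\cup T$. Since $\beta(S)_B=0$,
\[
r_0\|\beta(\cA^0\cup T)_B\|^2\le2(D+\Delta)\le16\lambda^2|B|/(\lambda-\ell).
\]
This contradicts \eqref{coef} and (A4). So $S\supseteq\cA^0$. Moreover $G(A)-G(A\setminus U)\ge\lambda|U|-1\ge\mu|U|$ for all nonempty $U\subseteq A$, so $A$ is good. In particular $\widehat S=\cA^0\cup\widehat T$, with $\widehat T$ good.

\emph{Step 2: the search visits only good sets.} Deletions preserve goodness. An improving addition increases $G$ by at least $\lambda-o(1)\ge\mu$, so Lemma \ref{lgood}(b) applies. An exchange of $i$ for $j$ is chosen only if it is at least as good as deleting $i$. In that case the same lemma applies to $T\setminus i$ and $j$.

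\emph{Step 3: margins.} Call $i,j$ \emph{linked} if $|\Gamma_{ij}|>1/\ell$. Let $J$ be $\Gamma$ with all linked entries, including the diagonal, replaced by zero. By Lemma \ref{lmargin}, linkage is an equivalence relation on $H$; call its classes clusters. Call a vector \emph{admissible} if it is supported in $H$ and has at most one nonzero coordinate in each cluster. For good $T$ the vector $\theta(T)$ is admissible, and for admissible vectors
\[
\Phi(\theta)=\|\theta\|^2+\theta^\top J\theta-2\xi^\top\theta+\lambda\|\theta\|_0 .
\]
Put $u=\xi-J\widehat\theta$, so that $u_i=\widehat\theta_i$ on $\widehat T$. When only the coordinates $x$ in a cluster $\cC$ vary, $\Phi$ equals $\|x\|^2-2u_\cC^\top x+\lambda\|x\|_0$ plus a constant. Hence the largest of the numbers
\begin{equation}\label{list}
\sqrt\lambda,\qquad |u_j|\quad(j\in\cC)
\end{equation}
is $|u_i|$ if $\cC\cap\widehat T=\{i\}$, and is $\sqrt\lambda$ if $\cC\cap\widehat T=\emptyset$. It follows that $|u_j|\le2\sqrt\ell$ on $H$: if $\widehat T\neq\emptyset$, then $\sqrt\lambda\le\|\widehat\theta\|_\infty\le2\sqrt\ell$, and otherwise $u=\xi$.

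For $j\in\cC$, let $m_j$ be the gap between the two largest numbers in \eqref{list}, truncated at $1$. Let $v_\cC$ be supported in $\cC$ with $\widehat\theta+v_\cC$ admissible, and put $\Delta_\cC=\Phi(\widehat\theta+v_\cC)-\Phi(\widehat\theta)$. The ratio $\Delta_\cC/\|v_\cC\|^2$ equals $1$ if the support is unchanged. For adding $j$, deleting $i$, or exchanging $i$ for $j$, it is at least, respectively,
\begin{equation}\label{ratios}
1-u_j^2/\lambda,\qquad 1-\lambda/u_i^2,\qquad 1-|u_j|/|u_i|.
\end{equation}
In every case $\Delta_\cC\ge\sum_{j\in\cC}m_jv_j^2/(3\sqrt\ell)$.

\emph{Step 4: descent.} Let $T\ne\widehat T$ be good, let $\theta=\theta(T)$, and write $v=\theta-\widehat\theta=\sum_\cC v_\cC$. By Cauchy--Schwarz and Lemma \ref{lmargin},
\begin{equation}\label{frob}
|v^\top Jv|\le\Big(\sum_{i,j\in H}\frac{J_{ij}^2}{m_im_j}\Big)^{1/2}\sum_jm_jv_j^2\le\ell^{-1}\sum_jm_jv_j^2\le3\ell^{-1/2}\sum_\cC\Delta_\cC .
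\end{equation}
Expanding the quadratic form gives
\[
\Phi(\theta)-\Phi(\widehat\theta)=\sum_\cC\Delta_\cC+v^\top Jv,\qquad
\sum_\cC[\Phi(\theta)-\Phi(\theta-v_\cC)]=\sum_\cC\Delta_\cC+2v^\top Jv .
\]
We have $m_j\ge d^{-2}$, and $\|v\|^2\ge\mu-2$ because the supports differ. So the first expression is at least $d^{-2}$. With Step 1, this proves (i).

The second expression is at least half of the first. Hence some $\theta-v_\cC$ removes a fraction at least $1/(2|H|)$ of the excess $\Phi(\theta)-\Phi(\widehat\theta)$. Its support is not $T$, because $\theta$ is the best vector with that support. It therefore differs from $T$ by one move, and refitting only improves it. Allowing for the perturbation, each move removes a fraction at least $1/(4|H|)$ of the excess. The initial excess is at most $4\ell d$. The number of moves is thus $O(\ell|H|)\lesssim qd$, which is at most $\sqrt d$ for large $K$.
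\qed

\begin{remark}\rm
The leading term of (A3) is necessary for this search. Let $\beta^0=0$ and $\lambda\ge1$, and let $\Sigma$ have $2\times2$ diagonal blocks with correlation $-1/2$. With probability at least $ce^{-\lambda}$, a given block has $2\lambda<G<3\lambda$ while both of its values $\xi_j^2$ are below $\lambda$. Such a block belongs to $\widehat S$, but the search never enters it. Hence the search fails w.h.p.\ if $\ell-\lambda\to\infty$.
\end{remark}

An \emph{exact algorithm} reads the binary digits of $(\Sigma,X^\top Y,\lambda)$, which determine $Q$ up to a constant. It may be randomized, but it never returns a model that does not minimize $Q$. Branch and bound run to optimality is an example.

\begin{theorem}\label{t2}
For each $\eta\in(0,1)$ there are $\omega>0$ and an exact algorithm with the following property. Under (A1) and (A4), if $\lambda\ge(1+\eta)\ell$ and $\|\Sigma-I\|\le\omega$, it halts in polynomial time w.h.p.
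\end{theorem}
\pf Run the stepwise search for at most $\sqrt d$ moves, obtaining $\cA_0\cup\widetilde T$. Compute $\Gamma,\xi,H,g^j$ with $\cA_0$ in place of $\cA^0$. Put $\widetilde\theta=\theta(\widetilde T)$ and
\[
\rho_j=1-\lambda/\widetilde\theta_j^2\quad(j\in\widetilde T),\qquad \rho_j=1-(\xi-\Gamma\widetilde\theta)_j^2/\lambda\quad(j\in H\setminus\widetilde T).
\]
Return $\cA_0\cup\widetilde T$ if the following checks succeed, and otherwise search exhaustively.
\begin{itemize}
\item[(a)] $\|\Sigma-I\|\le2\omega$ and $\|\xi\|_\infty^2\le3\ell$. Each $g^j$ and each row of $\Gamma-I$ has absolute sum at most $5\omega$ over $H$.
\item[(b)] $\beta(\cA_0)_j^2\ge C_0\lambda^2/[2(\lambda-\ell)]$ for $j\in\cA_0$, and $\lambda\ge(1+\eta/2)\ell$.
\item[(c)] $\widetilde T\subseteq H$, and $\mathrm{diag}(\rho)+(\Gamma-I)_{HH}$ is positive definite.
\end{itemize}

Suppose the checks succeed. By (a), every $T\subseteq H$ satisfies $\|\theta(T)\|_\infty\le2\sqrt\ell$ and
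\[
|(\xi-\Gamma\theta(T))_j|\le\sqrt\mu+10\omega\sqrt\ell\qquad(j\notin H).
\]
For small $\omega$, this yields \eqref{del} for every $A$, with $T=A\cap H$. By (a) and (b), the argument of Step 1 shows that every minimizer of $Q$ contains $\cA_0$, and then that $A=T$. Finally, for $v\neq0$ supported in $H$, the first two bounds in \eqref{ratios} give
\[
\Phi(\widetilde\theta+v)-\Phi(\widetilde\theta)\ge v^\top[\mathrm{diag}(\rho)+(\Gamma-I)_{HH}]v>0 .
\]
So the answer is correct.

Under the assumptions, $\|\Gamma-I\|\le3\omega$ and $\|g^j\|\le3\omega$ for small $\omega$. Hence $G(U)\ge(1+\eta/4)\ell|U|$ for all $U\subseteq H$. Lemma \ref{lsum} then gives (a), and (b) follows from (A4). There are $\lesssim d$ linked pairs, and each lies in $H$ with probability at most $d^{-1-\eta/4}$. So w.h.p.\ the clusters are singletons. Theorem \ref{t1}, \eqref{ratios} and \eqref{frob} now give (c). The tests on random quantities hold w.h.p.\ with slack $d^{-3}$, so polynomially many digits suffice.
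\qed

\section{Penalties below $\log d$}
We use the standard hardness assumption for learning parity with noise \cite{BFKL}.

\smallskip\noindent
\textit{(LPN)} Fix a uniform secret $\mathbf s\in\{0,1\}^p$. A sample is $(\mathbf c,\ \mathbf c^\top\mathbf s+e\bmod2)$, where $\mathbf c$ is uniform and $e$ is an independent Bernoulli$(1/4)$ variable. No family of circuits of polynomial size distinguishes polynomially many samples from uniform bits, with advantage bounded away from zero, for infinitely many $p$.

\begin{theorem}\label{t3}
Assume (LPN). Fix $\eta\in(0,1)$, a sequence of penalties $1\le\lambda\le(1-\eta)\ell$, an exact algorithm and an integer $k_0$. There are designs with $\|\Sigma-I\|\le d^{-\eta/4}$ for which, under (A1) with $\beta^0=0$, the probability that the algorithm halts within $d^{k_0}$ steps tends to zero.
\end{theorem}
\pf \emph{Step 1: the design.} Choose an integer $M$ with $\alpha:=20(3/4)^M\le\min(\eta/8,1/50)$. In this proof and in Lemmas \ref{lcore} and \ref{lwin},
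\[
q=e^{-\lambda/2},\qquad b=(qd)^\alpha,\qquad a=b/(qd).
\]
Thus $b\ge d^{\alpha/2}$, $a\le b^{-49}$ and $a\sqrt d\le bd^{-\eta/2}$.

Call $\lceil db^{-1.9}\rceil$ of the indices \emph{right} and the others \emph{left}. Let $J$ be symmetric, with independent uniform entries $\pm a$ between left and right indices and zeros elsewhere. Since $\|J\|\le Ca\sqrt d$ with probability $1-O(e^{-cd})$, we may condition on $\|J\|\le d^{-\eta/4}$. Put $\Sigma=\Gamma=I+J$. Given $J$, we have $\xi=X^\top Y\sim N(0,\Sigma)$. It suffices to show that the halting probability, averaged over $J$, tends to zero.

\emph{Step 2: a small binary problem.} Let $L=4\lceil b^3\rceil$. Lemma \ref{lwin} provides disjoint sets $S_*,W$ with $S_*\subseteq\widehat S\subseteq S_*\cup W$ w.h.p. It splits the data $(J,\xi)$ into a \emph{context} and a pair $(h,B)$. Here $h_j$ is an affine function of $\xi_j$ for $j\in W$, and $B_{ij}=\pm J_{ij}/a$ for left $i\in W$ and right $j\in W$. The context determines $S_*$ and $W$, and w.h.p.\ it has the following properties.
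\begin{itemize}
\item[(W1)] $W$ has $(1+o(1))\sqrt{2\lambda/\pi}\,Lb$ left elements and $(1+o(1))\sqrt{2\lambda/\pi}\,Lb^{-0.9}$ right elements.
\item[(W2)] The conditional law of $(h,B)$ is within $o(1)$ in total variation of the product law under which each $B_{ij}$ is a uniform sign and $h_j$ is uniform on $[-L_j,L)$. Here $L_j=(1+o(1))b^{31/30}/\sqrt\lambda$.
\item[(W3)] Uniformly over such $(h,B)$ and over $U\subseteq W$,
\[
\frac{Q(S_*)-Q(S_*\cup U)}{2\lambda a}=-\sum_{j\in U}h_j+\sum_{i\in U\text{ left},\ j\in U\text{ right}}B_{ij}+o(1).
\]
\end{itemize}
From now on $(h,B)$ has the product law. Let $I_+$ and $I_-$ be the left elements of $W$ with $h_i\ge0$ and $h_i<0$, and condition on these sets. Put
\[
\kappa_+=\frac{|I_+|}{4L},\qquad\kappa=\kappa_++\sum_{i\in I_-}\frac1{4L_i},\qquad f_j=\kappa+\sum_{i\in I_-}B_{ij}-h_j\quad(j\text{ right}).
\]
W.h.p.\ we have $\kappa_+\ge0.19b$, $\kappa\lesssim b$ and $|I_-|\lesssim b^{61/30}$. Hence $|f_j+h_j|\lesssim b^{61/60}=o(L_j)$ for all $j$. The right values $h_j$ are independent of $f_j+h_j$. So (W1), Chebyshev's inequality, and Markov's inequality at dyadic levels give, w.h.p.,
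\begin{equation}\label{fcount}
\#\{j:|f_j|\le b^{0.95}\}\ge b^{0.05},\qquad \#\{j:f_j\ge-s\}\lesssim b^{-0.9}s\quad\text{for all }s\ge b^{1.04}.
\end{equation}

Fix the right part $Z$ of $U$, and write $k=|Z|$ and $B_i(Z)=\sum_{j\in Z}B_{ij}$. Maximizing the binary objective in (W3) over the left part gives
\[
\Psi(Z)=-\sum_{j\in Z}h_j+\sum_i(B_i(Z)-h_i)_+
=\sum_{i\in I_-}|h_i|+\sum_{j\in Z}f_j+\Big(\sum_iR_i(Z)-\kappa k\Big),
\]
where $R_i(Z)=(\pm B_i(Z)-|h_i|)_+$ for $i\in I_\pm$. The $R_i$ are independent and lie in $[0,k]$. Their means are at most $k/(4L)$ on $I_+$ and $k/(4L_i)$ on $I_-$, with equality when $k\le b$. Bernstein's inequality and a union bound over at most $d^k$ sets give, w.h.p.,
\begin{equation}\label{bern}
\Big|\sum_{i\in I_\pm}(R_i(Z)-\E R_i(Z))\Big|\lesssim\sqrt b\,k^2\qquad\text{for all }Z.
\end{equation}
For $k\le b^{0.15}$ this is $o(b)$. For larger $k$, \eqref{fcount} shows that at least half of $Z$ has $f_j<-kb^{0.89}$, which outweighs \eqref{bern}. Therefore, w.h.p.,
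\begin{equation}\label{null}
\max_Z\Psi(Z)\le V+o(b),\qquad V:=\sum_{i\in I_-}|h_i|+\sum_j(f_j)_+ .
\end{equation}

\emph{Step 3: inserting the samples.} Let $p=\lfloor b^{0.04}\rfloor$. By \eqref{fcount}, we can choose $2p+3$ right indices with $|f_j|\le b^{0.95}$. Name $2p$ of them $j_1,j_1',\dots,j_p,j_p'$.

Let $Z_0$ consist of the unchosen indices with $f_j>0$, all the $j'_m$, and enough of the three remaining indices to make $|Z_0|\equiv2\pmod4$. For $\mathbf s\in\{0,1\}^p$, obtain $Z_{\mathbf s}$ by replacing $j'_m$ with $j_m$ whenever $s_m=1$. Then
\begin{equation}\label{near}
|Z_{\mathbf s}|=|Z_0|\le b^{0.15},\qquad\sum_{j\in Z_{\mathbf s}}f_j\ge\sum_j(f_j)_+-(2p+3)b^{0.95}=\sum_j(f_j)_+-o(b).
\end{equation}
These choices use neither $h_i$ nor the row $(B_{ij})_j$ for $i\in I_+$.

Let $\chi(h)=\mathrm{sgn}\cos(\pi h/2)$. For each $i\in I_+$ take a new sample $(\mathbf c,y)$ and make two changes.
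\begin{itemize}
\item Set $B_{ij_m}=(-1)^{c_m}B_{ij'_m}$ for $m=1,\dots,p$.
\item If necessary, move $h_i$ by $\pm2$ within its interval $[4m',4m'+4)$, $m'\in\mathbb N$, so that $\chi(h_i)=(-1)^y\prod_{j\in Z_0}B_{ij}$.
\end{itemize}
If the samples are uniform, the product law is preserved and $V$ is unchanged. In that case the resulting data are within $o(1)$ in total variation of the law of Step 1, and \eqref{null} holds.

Suppose instead that the samples have secret $\mathbf s$. Each row $(B_{ij})_j$ is still uniform. Given the row, $h_i$ has density
\[
\frac1L\Big(1+\frac12\chi(h)\prod_{j\in Z_{\mathbf s}}B_{ij}\Big),\qquad0\le h<L.
\]
Since $|Z_{\mathbf s}|\equiv2\pmod4$, the sum $B_i(Z_{\mathbf s})$ is even, and the product equals $1$ exactly when this sum is $2$ modulo $4$. For even $s\ge0$, direct integration gives
\[
\int_0^s(s-h)\chi(h)\,dh=\mathbf 1\{s\equiv2\bmod4\}.
\]
By symmetry, $B_i(Z_{\mathbf s})$ is positive and equal to $2$ modulo $4$ with probability $1/4$. So $\E R_i(Z_{\mathbf s})$ increases by exactly $1/(8L)$ for each $i\in I_+$. The total increase is $\kappa_+/2$. These terms are independent, with total variance $\lesssim b^{1.3}$, and \eqref{bern} still holds on $I_-$. Together with \eqref{near}, this gives, w.h.p.,
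\begin{equation}\label{plant}
\Psi(Z_{\mathbf s})\ge V+b/12 .
\end{equation}

\emph{Step 4: the test.} Run the algorithm for $d^{k_0}$ steps on the modified data. Answer ``uniform'' if it returns a model $S$ with
\[
Q(S)>Q(S_*)-2\lambda a(V+b/24).
\]
For uniform samples, by (W3) and \eqref{null}, the probability of this answer is the halting probability up to $o(1)$. For parity samples it is $o(1)$, by (W3), \eqref{plant} and exactness.

By averaging, we may fix all randomness other than the samples without reducing the advantage. The modification then only sets some signs of $J$ and chooses each $\xi_i$, $i\in I_+$, between two fixed numbers. Polynomially many of their digits suffice, and they can be stored in the circuit. Since $d$ is bounded by a fixed power of $p$, the test has polynomial size. By (LPN), the halting probability tends to zero.
\qed

\begin{remark}\rm
Theorem \ref{t3} covers AIC, and more generally each penalty $c\log d$ with $0<c<1$. Two questions remain open. We do not exclude, below $\log d$, a fast method which is right w.h.p.\ but sometimes returns a wrong model. We also do not claim that the certificate of Theorem \ref{t2} extends to every condition number allowed in Theorem \ref{t1}.
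\end{remark}

\section{BIC and the seamless $L_0$ quantile estimator}
When the variance is unknown, BIC takes the form $n\log\RSS(S)+|S|\log n$. Let $R_*=\RSS([d])$. Run the stepwise search for at most $\sqrt d$ moves with each penalty $(1+n^{-4})^k$, $k\in\mathbb Z$, lying between $R_*\log n/n$ and twice this number. Keep the result with the smallest BIC.

\begin{theorem}\label{t4}
Let the errors be independent $N(0,\sigma^2)$ with $\sigma$ unknown. Assume (A2) and $d\le n/(\log n)^{K+1}$. Assume (A4) for $\beta^0/\sigma$, with $\lambda=\log n$ and $2C_0$ in place of $C_0$. Then this polynomial-time procedure returns the global minimizer of BIC w.h.p.
\end{theorem}
\pf We may take $\sigma=1$. Let $\widetilde S$ minimize BIC. By concavity of the logarithm, it also minimizes $Q$ with the penalty
\[
\widetilde\lambda=\RSS(\widetilde S)\log n/n .
\]
Comparison with the full model gives $R_*\le\RSS(\widetilde S)\le R_*n^{d/n}$. Hence $\widetilde\lambda=\log n+o_\PP(1)$.

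Define $\mu$ from the penalty $\log n-1$. Step 1 of Theorem \ref{t1} then holds simultaneously for all penalties within $1$ of $\log n$. So w.h.p.\ $\widetilde S=\cA^0\cup T$ with $T$ good, and $G(T)\le4\ell|H|\le\sqrt d$. It follows that $\RSS(\widetilde S)=n-|\cA^0|+O_\PP(\sqrt n)$. With probability as close to one as we wish, $\widetilde\lambda$ thus lies in a deterministic interval $\mathcal I$ of length $O(\log n/\sqrt n)$.

Let $\mathcal B$ be the set of $\lambda\in\mathcal I$ for which the run at the next grid point does not return the unique minimizer of $Q$ with penalty $\lambda$. The grid is fine enough to preserve the gap in Theorem \ref{t1}(i). By Fubini's theorem, the Lebesgue measure of $\mathcal B$ satisfies $\E|\mathcal B|=o(|\mathcal I|)$.

The set $\mathcal B$ and all differences $\RSS(S)-R_*$ depend only on $X^\top Y$. This vector is independent of $R_*$, whose density is at most $C/\sqrt n$. If $\widetilde\lambda\in\mathcal B$, then $R_*$ lies in the image of $\mathcal B$ under the piecewise affine map
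\[
\lambda\longmapsto n\lambda/\log n-[\RSS(\widehat S_\lambda)-R_*],
\]
apart from finitely many breakpoints. Here $\widehat S_\lambda$ is the minimizer for the penalty $\lambda$. Therefore $\PP[\widetilde\lambda\in\mathcal B]\le C\sqrt n\,\E|\mathcal B|/\log n\to0$.
\qed

This includes the range $d\gg\sqrt{n\log n}$, in which BIC is inconsistent even for orthogonal designs with $\beta^0=0$.

We return to the estimator of \cite{Ciu}. Let $\mathbf x_i^\top$ be the rows of $X$. Suppose that the errors are i.i.d., with $\PP[\varepsilon_i\le0]=\tau\in(0,1)$ and a density $f$ that is positive and Lipschitz near zero. Put $\sigma=\sqrt{\tau(1-\tau)}/f(0)$ and $\rho_\tau(u)=u(\tau-\mathbf 1_{u<0})$. The estimator minimizes
\begin{equation}\label{selo}
\mathcal L(\beta)+\lambda\sum_j\log_2\Big(1+\frac{|\beta_j|}{|\beta_j|+\gamma}\Big),\qquad
\mathcal L(\beta)=\frac{2f(0)}{\tau(1-\tau)}\sum_i\rho_\tau(Y_i-\mathbf x_i^\top\beta).
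\end{equation}
The factor in $\mathcal L$ only fixes the unit of $\lambda$, and the algorithm does not need to know it. In our normalization, the condition on $\gamma$ in \cite{Ciu} reads $\gamma=O(\sqrt d/n)$. Run the stepwise search with $\RSS(S)$ replaced by the minimum of $\mathcal L$ over the model $S$, which is a linear program.

\begin{theorem}\label{t5}
Assume (A2), (A3), $\lambda\le d$, $\gamma=O(\sqrt d/n)$, and (A4) for $\beta^0/\sigma$. If $\max_i\|\mathbf x_i\|^2\le d^{-60}$, then w.h.p.\ the search returns, in at most $\sqrt d$ moves, the support of every global minimizer of \eqref{selo}.
\end{theorem}
\pf Put $v=(\beta-\beta^0)/\sigma$ and $\zeta=\sum_i\mathbf x_i(\tau-\mathbf 1_{\varepsilon_i<0})/\sqrt{\tau(1-\tau)}$. Knight's identity \cite{Kni} gives
\[
\mathcal L(\beta)-\mathcal L(\beta^0)=-2\zeta^\top v+\sum_iR_i(v),\qquad0\le R_i(v)\le C|\mathbf x_i^\top v|\,\mathbf 1\{|\varepsilon_i|\le\sigma|\mathbf x_i^\top v|\}.
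\]
On the ball $\|v\|\le d^2$ we have $\sum_i|\mathbf x_i^\top v|^3=O(d^{-24})$. So $\sum_iR_i$ has mean $v^\top\Sigma v+O(d^{-24})$ and variance $O(d^{-24})$. Its Lipschitz constant on the ball is at most $C\sum_i\|\mathbf x_i\|\mathbf 1\{|\varepsilon_i|\le\sigma d^2\|\mathbf x_i\|\}$, which has mean $O(d^3)$. Bernstein's inequality on a net of mesh $d^{-11}$ gives, w.h.p., $|\sum_iR_i-v^\top\Sigma v|\le d^{-6}$ on the ball.

Yurinskii's theorem \cite[Chapter 10]{Pol} couples a sum $\zeta$ of independent centered vectors $\zeta_i\in\mathbb R^d$ with a Gaussian vector $\zeta'$ of the same covariance, so that
\[
\PP[\|\zeta-\zeta'\|>3t]\le Cx(1+|\log x|/d),\qquad x=dt^{-3}\sum_i\E\|\zeta_i\|^3 .
\]
With $t=d^{-8}$ we get $x=O(d^{-4})$. Hence w.h.p.\ $\mathcal L(\beta)-\mathcal L(\beta^0)$ is within $d^{-5}$ of $v^\top\Sigma v-2\zeta'^\top v$ on the ball. The latter is the centered least squares criterion of a model satisfying (A1), with parameter $\beta^0/\sigma$.

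By convexity, both functions exceed $cd^4$ outside the ball. Their minima over each model, truncated at $d^3$, therefore differ by at most $d^{-5}$. The truncation affects neither the search nor the global minimizer, since $\lambda d\le d^2$. By Theorem \ref{t1}, the search finds the minimizer of the quantile $L_0$ criterion, and this minimizer has a gap of at least $d^{-2}/2$.

Finally, $\mathcal L$ is Lipschitz in each coordinate with constant $\Lambda=C\sqrt n$, and $\log_2(1+x)\ge x$ on $[0,1]$. Setting a coordinate to zero cannot improve a minimizer of \eqref{selo}. So each of its nonzero coordinates satisfies $|\beta_j|+\gamma\ge\lambda/\Lambda$, and has penalty between $\lambda-\gamma\Lambda$ and $\lambda$. Its support is thus within $d\gamma\Lambda$ of being optimal for the $L_0$ criterion. Since $d/n\le\max_i\|\mathbf x_i\|^2$, we have $d\gamma\Lambda=o(d^{-2})$, and the gap identifies the support.
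\qed

\begin{remark}\rm
The exponent $60$ has not been optimized. Theorem \ref{t5} needs $d$ to be at most a small power of $n$, so it does not cover the whole range considered in \cite{Ciu}.
\end{remark}

\section{Lemmas}
Lemmas \ref{lpei}, \ref{lgood}, \ref{lsum} and \ref{lmargin} use the setting of Theorem \ref{t1}. For fixed $U$, the variable $G(U)$ is $\chi^2_{|U|}$. We use the Chernoff bound
\begin{equation}\label{chi}
\PP[\chi^2_k\ge x]\le\ell^{k/2}e^{-(1-1/\ell)x/2}.
\end{equation}
We also use an elementary fact. If $x_1\ge x_2\ge\dots\ge0$ are at most $d$ numbers and $\sum_{m\ge m_0}x_m>\delta$, then $x_m>\delta/(2\ell m)$ for some $m\ge m_0$.

\begin{lemma}\label{lpei}
W.h.p.\ the following holds for all $T$ and $j\in T$, with $\theta=\theta(T)$. If $\theta_U^\top\Gamma_{UU}\theta_U\ge(\mu-2)|U|$ whenever $j\in U\subseteq T$, then $\sum_{k\in T\setminus j}|\Gamma_{jk}|\le\delta$.
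\end{lemma}
\pf Give each $i\in T$ the mark $n_i=1+\lfloor|\theta_i|\rfloor$. Grow a set from $U=\{j\}$ as follows. Put
\[
f_k=\frac{\sum_{i\in U}n_i|\Gamma_{ik}|}{\sum_{i\in U}n_i},\qquad\text{so that }\|f\|\le C.
\]
Stop if $\sum_{k\in T\setminus U}f_kn_k\le\delta$. Otherwise, for some $m$, there are $m$ elements $k\in T\setminus U$ with $f_kn_k>\delta/(2\ell m)$. Add them to $U$ and repeat. If the conclusion fails, the final set has size $s\ge2$.

We count the marked sets that can be built by such steps, giving each the weight $\prod_{i\in U}n_i^{-4}$. This family is not random. In a step of size $m$, at most $\min(d,C\ell^6m^2n_*^2)$ indices can enter with a given mark $n_*$. Summing over marks and over unordered choices, the step contributes at most
\[
\frac{[C\ell^6\min(d,m^2)]^m}{m!}\le[C\ell^6\min(\sqrt d,s)]^m .
\]
There are $d$ roots and at most $2^s$ sequences of step sizes. The total weight of the sets of size $s$ is therefore at most
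\begin{equation}\label{count}
Cd\,[C\ell^6\min(\sqrt d,s)]^{s-1}\le(C\ell^7\sqrt d)^s .
\end{equation}
For $2\le s\le\ell$ this uses $d\le d^{s/2}$, and for $s>\ell$ it uses $d\le e^s$.

For the final set put $E=\theta_U^\top\Gamma_{UU}\theta_U\ge(\mu-2)s$. Then $\sum_Un_i^2\le CE$. The normal equations, the stopping rule and Cauchy--Schwarz give
\[
\sqrt{E\,G(U)}\ge\theta_U^\top\xi_U\ge E-\delta\sum_Un_i\ge E-C\delta\sqrt{sE}.
\]
So $G(U)\ge(\mu-3)s$ and $G(U)\ge c\sum_Un_i^2$. Take the combination of these bounds with weights $1-1/\ell$ and $1/\ell$. By \eqref{chi} and $\mu\le2\ell$, a fixed marked set satisfies it with probability at most
\[
(C\sqrt\ell\,q)^s\prod_Ue^{-cn_i^2/\ell}\le(C\ell^{3}q)^s\prod_Un_i^{-4}.
\]
By \eqref{count}, the failure probability is at most $\sum_{s\ge2}(C\ell^{10}q\sqrt d)^s$, which tends to zero.
\qed

\begin{lemma}\label{lgood}
W.h.p., $\|\xi\|_\infty^2\le3\ell$, every good $T$ satisfies $\mu-2\le\theta(T)_j^2\le4\ell$ on $T$, and the following hold.\\
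(a) If $G(T)-G(T\setminus U)\ge\mu|U|$ for all $U\subseteq T$, then $T$ is good.\\
(b) If $T$ is good and $G(T\cup j)-G(T)\ge\mu$, then $T\cup j$ is good.
\end{lemma}
\pf Work on the event of Lemma \ref{lpei} and on $\|\xi\|_\infty^2\le3\ell$. If $\|\Gamma_{TT}-I\|_\infty\le2\delta$, then $\|\theta(T)-\xi_T\|_\infty=O(\ell^{-3/2})$. This gives the bounds on $\theta(T)$. For every $T$, with $\theta=\theta(T)$,
\begin{equation}\label{drop}
\lambda_{\min}(\Gamma_{TT})\|\theta_U\|^2\le G(T)-G(T\setminus U)\le\theta_U^\top\Gamma_{UU}\theta_U .
\end{equation}

(a) By \eqref{drop}, Lemma \ref{lpei} applies to every $j\in T$. Also $\theta_j^2\ge\mu$, so $j\in H$.

(b) Let $T'=T\cup j$ and $\theta'=\theta(T')$. For $j\in U\subseteq T'$, the two sides of \eqref{drop} give
\[
\theta_U'^\top\Gamma_{UU}\theta'_U\ge\mu+G(T)-G(T\setminus U)\ge(\mu-2)|U|.
\]
Lemma \ref{lpei} bounds row $j$, so $\|\Gamma_{T'T'}-I\|_\infty\le2\delta$. Since $\theta_j'^2\ge\mu$, we get $T'\subseteq H$. Consequently $\theta_U'^\top\Gamma_{UU}\theta'_U\ge(1-2\delta)\|\theta'_U\|^2\ge(\mu-2)|U|$ for every $U\subseteq T'$. Lemma \ref{lpei} now bounds every row by $\delta$.
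\qed

\begin{lemma}\label{lsum}
Fix at most $d$ vectors $g$ with $\|g\|\le C$, and a number $\nu\in[\ell+\frac K4\log\ell,\,2\ell]$. W.h.p., $\sum_{k\in T}|g_k|\le\|g\|_\infty+\delta$ for each of these vectors and each $T$ such that $G(U)\ge\nu|U|$ for all $U\subseteq T$. Good sets satisfy this condition with $\nu=\mu-2$.
\end{lemma}
\pf Otherwise, for some $g$ and some $m\ge2$, there is a set $U\subseteq T$ of $m$ indices with $|g_k|>\delta/(2\ell m)$. As in \eqref{count}, there are at most $d[C\ell^6\min(m,d/m)]^m\le(C\ell^7\sqrt d)^m$ such sets. By \eqref{chi}, each satisfies $G(U)\ge\nu m$ with probability at most $(C\sqrt\ell\,e^{-\nu/2})^m$. The sum over $m$ tends to zero.
\qed

\begin{lemma}\label{liso}
Let $\Gamma$ have unit diagonal and eigenvalues bounded above and below. Let $\xi\sim N(0,\Gamma)$ and $r=\xi-\Gamma\widehat\theta$. Fix $k\le2$ distinct indices, each declared ``in'' or ``out''. Put $x_i=\widehat\theta_i$ for an in-index and $x_i=r_i$ for an out-index.

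Let $\mathcal E$ be an event on which the declarations describe membership in $\widehat T$, and on which $|\xi_j|\ge s$ for all $j$ in a fixed set $I_0$. Suppose that, given all other coordinates of $(\widehat\theta,r)$, the event $\mathcal E$ confines $x$ to a set of Lebesgue measure at most $A$. Then
\[
\PP[\mathcal E]\lesssim A\,\PP\big[|\xi_j|\ge s-\ell^{-1/2}\text{ for all }j\in I_0\big].
\]
\end{lemma}
\pf Move $\xi$ in the direction $\Gamma e_i$ for each in-index and in the direction $e_i$ for each out-index, where $e_i$ is a coordinate vector. These directions are linearly independent.

Among the sets $T$ that obey the declarations, all values $G(T)$ change by the same amount. On each affine subspace in these directions, $\widehat T$ is therefore constant on $\mathcal E$. The coordinates $x_i$ are translated, and all other coordinates of $(\widehat\theta,r)$ are fixed. In the variables $\Gamma^{-1/2}\xi$, each section of $\mathcal E$ thus has measure at most $CA$.

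By Jensen's inequality, the standard Gaussian density at a point is at most $C$ times its average over the ball of radius $\ell^{-1/2}$ around that point. So the Gaussian measure of a section is at most $CA\ell^{k/2}$ times that of its $\ell^{-1/2}$-neighborhood. On this neighborhood $|\xi_j|\ge s-\ell^{-1/2}$ for $j\in I_0$. Integrating over the subspaces finishes the proof.
\qed

\begin{lemma}\label{lmargin}
W.h.p., $|H|\lesssim qd$, linkage is an equivalence relation on $H$, and the margins defined from \eqref{list} satisfy
\[
\min_{j\in H}m_j\ge d^{-2},\qquad\sum_{i,j\in H}\frac{J_{ij}^2}{m_im_j}\le\ell^{-2}.
\]
\end{lemma}
\pf The size bound follows from Markov's inequality. Each index is linked to at most $C\ell^2$ indices. For unlinked $i,j$ we have $\xi_i^2+\xi_j^2\le(1+1/\ell)G(\{i,j\})$, and hence
\begin{equation}\label{pair}
\PP\big[\min(|\xi_i|,|\xi_j|)\ge\sqrt{\mu-1}-\ell^{-1/2}\big]\le Cq^2 .
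\end{equation}
There are $\lesssim d$ unlinked pairs with a common linked index. W.h.p.\ none lies in $H$, which proves transitivity. Let $\mathcal G$ be the event that transitivity and Lemma \ref{lgood} hold. On $\mathcal G$ the set $\widehat T$ is good.

We claim that, for unlinked $i,j$ and $s,t\in(0,1]$,
\begin{equation}\label{two}
\PP[\mathcal G,\ i,j\in H,\ m_i\le s,\ m_j\le t]\lesssim q^2st .
\end{equation}
Fix the first two places in \eqref{list} for both clusters; there are $\lesssim1$ choices. In each cluster the gap has one of the forms
\[
\sqrt\lambda-|r_k|,\qquad|\widehat\theta_{k}|-\sqrt\lambda,\qquad|\widehat\theta_{k}|-|r_{k'}+\Gamma_{k'k}\widehat\theta_{k}| ,
\]
with $k\ne k'$ in that cluster. Declare $k$ out in the first case and in otherwise. The gap is a function of $x_k$ with at most three linear pieces, whose slopes have absolute value at least $r_0$. It does not involve the variable of the other cluster. So Lemma \ref{liso} applies with $A=Cst$, and \eqref{pair} gives \eqref{two}. If $s=1$ or $t=1$, we declare no index in the corresponding cluster.

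With a single cluster, the same argument gives $\PP[\mathcal G,\ j\in H,\ m_j\le s]\lesssim s$. This proves the bound on $\min m_j$. On the event that this bound and $\mathcal G$ hold, summing \eqref{two} over dyadic $s,t$ shows that the double sum has expectation $\lesssim q^2\sum_{i,j}\Gamma_{ij}^2\le Cq^2d$. Markov's inequality and (A3) conclude.
\qed

The last two lemmas use the model of Section 3, where $\widehat T=\widehat S$. For $0\le t\le M$ put
\[
x_t=(qd)^{(3/4)^t},\qquad w_t=abx_t^{2/3},
\]
so that $x_M=b^{1/20}$, $w_M=ab^{31/30}$ and $w_0=o(1/\ell)$. Starting from $S_0=\emptyset$, accept variables by the rule
\begin{equation}\label{accept}
S_{t+1}=S_t\cup\{j\notin S_t:\ |\xi_j-(J\theta(S_t))_j|>\sqrt\lambda+w_t\},
\end{equation}
and let $S_*=S_{M+1}$. Apart from the conditioning on $\|J\|$, which costs $O(e^{-cd})$, row $j$ of $J$ is independent of the data with variable $j$ removed. By Hoeffding's inequality, w.h.p.,
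\begin{equation}\label{loo}
|(Jv)_j|\le a\ell\|v\|
\end{equation}
simultaneously for any polynomial number of pairs $(j,v)$ in which $v$ is a function of the data without $j$.

\begin{lemma}\label{lcore}
W.h.p., $S_*\subseteq\widehat S$, $|\widehat S|\lesssim qd$ and $\|J(\widehat\theta-\theta(S_*))\|_\infty\lesssim ab^{2.05}$. Moreover, uniformly in $j\notin S_*$ and $t\le M$,
\[
|(J(\theta(S_t)-\theta(S_*)))_j|=o(w_t).
\]
\end{lemma}
\pf \emph{Step 1: preliminary bounds.} W.h.p.\ we have $\|\xi\|_\infty\lesssim1$, and $\lesssim qd$ indices satisfy $|\xi_j|\ge\sqrt\lambda-1/\ell$. Also, w.h.p.,
\begin{equation}\label{rip}
\|J_{AA'}\|\lesssim a\sqrt{|A|+|A'|}\qquad\text{for all sets }A,A'.
\end{equation}
This follows from Hoeffding's inequality on nets of the two unit spheres and a union bound.

Let $\widehat\theta^{(j)}$ minimize $\Phi$ with variable $j$ excluded. If $\theta$ is $\widehat\theta$ or one of the $\widehat\theta^{(j)}$, with support $S$, then $\theta_i=\xi_i-(J\theta)_i$ and $|\theta_i|\ge\sqrt\lambda$ on $S$. Since $\|J\theta\|\lesssim\|J\|\sqrt{|S|}$, all but $o(|S|)$ members of $S$ have $|\xi_i|\ge\sqrt\lambda-1/\ell$. So $|S|\lesssim qd$.

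Put $u=\xi-J\widehat\theta$ and $m_j=\big||u_j|-\sqrt\lambda\big|$. If $k$ indices have $|(J\widehat\theta)_j|>1/\ell$, then \eqref{rip} gives $k\lesssim a^2(k+qd)qd=abk+b^2$, so $k\lesssim b^2$. For $w\le1/\ell$, Lemma \ref{liso}, applied given $J$ with the single index $j$, gives
\[
\PP[m_j\le w,\ |\xi_j|\ge\sqrt\lambda-2/\ell]\lesssim qw.
\]
By Markov's inequality at dyadic levels, w.h.p.,
\begin{equation}\label{mcount}
\#\{j:m_j\le w\}\lesssim b^2+bw/a\qquad(a\le w\le1/\ell).
\end{equation}

\emph{Step 2: a deterministic estimate.} Let $1\le x\le qd$, and let the symmetric difference $F=S\triangle\widehat S$ satisfy $|F|\le k:=b^2x$. Put $v=\theta(S)-\widehat\theta$. We claim that
\begin{equation}\label{det}
\|v\|\lesssim\sqrt k,\qquad\|Jv\|_\infty\lesssim ak,\qquad\#\{j\in F:m_j\le abx^{2/3}+|(Jv)_j|\}\lesssim b^2x^{2/3}.
\end{equation}
Indeed, $v$ equals $-Jv$ on $A=S\cap\widehat S$, equals $u-Jv$ on $S\setminus\widehat S$, and equals $-u$ on $\widehat S\setminus S$. By \eqref{rip}, $\|u_F\|\lesssim\sqrt k+a\sqrt{(k+qd)qd}\lesssim\sqrt k$. Since $\|J\|=o(1)$, the first bound follows.

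Next, $v_A=-(I+J_{AA})^{-1}J_{AF}v_F$, so $\|v_A\|\lesssim a\sqrt{(k+qd)k}$. Using $aqd=b\le\sqrt k$ and $a^2k\le1$, we obtain
\[
\|Jv\|_\infty\le a\|v\|_1\lesssim ak,\qquad\|(Jv)_F\|\lesssim ak+a^2(k+qd)\sqrt k\lesssim ak .
\]
With $w=abx^{2/3}$, the number of $j\in F$ having $|(Jv)_j|>w$ is thus $\lesssim(ak/w)^2=b^2x^{2/3}$. The other indices counted in \eqref{det} have $m_j\le2w$, and \eqref{mcount} applies.

\emph{Step 3: removing one variable.} Apply \eqref{det} to the support of $\widehat\theta^{(j)}$, with $x=\max(1,|F|/b^2)$, which is at most $qd$ by Step 1. For $i\in F\setminus j$, the numbers $|u_i|$ and $|u_i-(Jv)_i|$ lie on opposite sides of $\sqrt\lambda$. So $m_i\le|(Jv)_i|$. It follows that $x\lesssim x^{2/3}$, whence $x\lesssim1$ and
\[
\|\widehat\theta^{(j)}-\widehat\theta\|\lesssim b\qquad\text{for all }j.
\]

\emph{Step 4: induction.} We show that $S_t\subseteq\widehat S$ and $|\widehat S\setminus S_t|\le b^2x_t$. This holds for $t=0$. If $j\notin S_t$, then $S_t$ is also the set produced by \eqref{accept} without variable $j$. By \eqref{loo}, \eqref{det} and Step 3,
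\[
|(J(\widehat\theta^{(j)}-\theta(S_t)))_j|\lesssim ab\sqrt{x_t},
\]
which is $o(w_t)$. An accepted $j$ therefore has $|\xi_j-(J\widehat\theta^{(j)})_j|>\sqrt\lambda$. Adding it improves $\widehat\theta^{(j)}$, so $j\in\widehat S$.

If $j\in\widehat S\setminus S_{t+1}$, then $m_j\le w_t+|(Jv)_j|$ with $v=\theta(S_t)-\widehat\theta$. By \eqref{det}, there are $\lesssim b^2x_t^{2/3}$ such indices, hence at most $b^2x_t^{3/4}$. This completes the induction.

The bound on $\|J(\widehat\theta-\theta(S_*))\|_\infty$ is \eqref{det} with $x=x_M$. The last assertion follows from \eqref{loo} and $\|\theta(S_t)-\theta(S_*)\|\lesssim b\sqrt{x_t}$.
\qed

For $i,j\notin S_*$ define
\[
E_{ij}=J_{iS_*}\Sigma_{S_*S_*}^{-1}J_{S_*j},\qquad z_j=\frac{\xi_j-(J\theta(S_*))_j}{\sqrt{1-E_{jj}}},\qquad h_j=\frac{\sqrt\lambda-|z_j|}{a\sqrt\lambda}.
\]
Let $W=\{j\notin S_*:h_j<L\}$ and $B_{ij}=-\mathrm{sgn}(z_iz_j)J_{ij}/a$. The \emph{context} consists of $W$, the signs of $z_W$, the entries of $\xi$ outside $W$, and the entries of $J$ outside $W\times W$.

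\begin{lemma}\label{lwin}
W.h.p., $S_*\subseteq\widehat S\subseteq S_*\cup W$ and the context has properties (W1)--(W3).
\end{lemma}
\pf The inclusions follow from Lemma \ref{lcore}, because $|u_j|\ge\sqrt\lambda$ on $\widehat S$. We have $E_{jj}\le2a^2|S_*|\lesssim ab$. For distinct $i,j\notin S_*$, the vector $\Sigma_{S_*S_*}^{-1}J_{S_*j}$ can be computed without variable $i$. So \eqref{loo} gives $|E_{ij}|\lesssim a\sqrt{ab}$. Likewise $|(J\theta(S_*))_j|\lesssim\sqrt{ab}$ for $j\notin S_*$. Put $\Omega=\Sigma^{-1}$. The covariance of $\Omega\xi-\xi$ has norm $O(\|J\|^2)$, so $\|\Omega\xi-\xi\|_\infty\le1/\ell$ w.h.p.

\emph{(W1).} Let $V_j$ be the indicator of the event
\[
j\in W,\qquad h_j\ge-b^2,\qquad\big||\xi_j|-\sqrt\lambda\big|\le1/\ell,\qquad|(\Omega\xi-\xi)_j|\le1/\ell .
\]
W.h.p., $V_j=\mathbf 1_{j\in W}$ for all $j$. For a set $A$ of one or two indices, the conditional density of $\xi_A$, given $J$ and the rest of $\xi$, is
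\[
(2\pi)^{-|A|/2}(\det\Omega_{AA})^{1/2}\exp\{-\tfrac12(\Omega\xi)_A^\top\Omega_{AA}^{-1}(\Omega\xi)_A\}.
\]
Wherever $V_j=1$ for all $j\in A$, this equals $(1+o(1))(q/\sqrt{2\pi})^{|A|}$. There $S_*$ can be computed without the variables in $A$. Each $\xi_j$, $j\in A$, is then confined to two intervals of total length at most $2a\sqrt\lambda(L+b^2)$. With $P_0=\sqrt{2\lambda/\pi}\,Laq$, we obtain $\E V_j\le(1+o(1))P_0$, and $\E V_iV_j\le(1+o(1))P_0^2$ for $i\ne j$.

For the lower bound, apply Lemma \ref{lcore} to the system without $j$, and apply \eqref{loo} to row $j$. W.h.p.\ the drifts $(J(\theta(S_t)-\theta(S_*)))_j$ of that system are $o(w_t)$, and $E_{jj}\lesssim ab$. Also, both $(J\theta(S_*))_j$ and the conditional mean of $\xi_j$ are $o(1/\ell)$ w.h.p. This event does not depend on $\xi_j$. On it, every $\xi_j$ with $0\le h_j<L$ escapes acceptance and has $V_j=1$. Thus $\E V_j=(1+o(1))P_0$. Chebyshev's inequality on each side gives (W1). In particular $|W|\lesssim b^4$.

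\emph{(W2).} No element of $W$ is accepted, so the context determines all the $S_t$, all the drifts and all the $E_{ij}$. The values of $(\xi_W,J_{WW})$ that produce a given context form a product set. The block $J_{WW}$ is free. Each $\xi_j$ is restricted only by its sign, by $h_j<L$, and by non-acceptance in \eqref{accept}. By Lemma \ref{lcore} and $E_{jj}\lesssim ab$, these restrictions give an interval $h_j\in[-L_j,L)$, up to its endpoints, with $L_j=(1+o(1))w_M/(a\sqrt\lambda)$.

W.h.p.\ the observed point has $\|J\|\le d^{-\eta/4}/2$ and $\|\Omega\xi\|_\infty\lesssim1$. Within the convex hull of the product set, $J$ moves by $\lesssim ab^4$ and $\Omega\xi$ by $\lesssim ab^6$ in norm. So the conditioning on $\|J\|$ excludes no point of this set, and $\|\Omega\xi\|_\infty\lesssim1$ throughout.

The conditional density is proportional to $(\det\Omega)^{1/2}e^{-\xi^\top\Omega\xi/2}$. Its logarithmic derivatives in $\xi_j$ and $J_{ij}$ are $-(\Omega\xi)_j$ and $(\Omega\xi)_i(\Omega\xi)_j-\Omega_{ij}$, and both are $\lesssim1$ in absolute value. The log density therefore varies by $\lesssim|W|aL+|W|^2a\lesssim ab^8=o(1)$. This proves (W2).

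\emph{(W3).} For $U\subseteq W$, the Schur complement formula gives
\[
G(S_*\cup U)-G(S_*)=z_U^\top(I+N_{UU})^{-1}z_U,\qquad N_{ij}=\frac{J_{ij}-E_{ij}}{\sqrt{(1-E_{ii})(1-E_{jj})}}\quad(i\ne j),\qquad N_{ii}=0 .
\]
Here $|N_{ij}-J_{ij}|\lesssim a\sqrt{ab}$ and $|z_j|=\sqrt\lambda(1-ah_j)$. Replacing $(I+N)^{-1}$ by $I-J$ costs $\lesssim|W|^2a\sqrt{ab}+|W|^3a^2$. Discarding the remaining terms of order $a^2$ costs $\lesssim a^2(|W|L^2+|W|^2L)$. Since $a\le b^{-49}$, both errors are $o(a)$, and (W3) follows.
\qed

\end{document}
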